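# A Short Convergence Proof for Over-the-Air Majority Vote in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Şahin, Everette, and Hoque on the convergence of federated edge learning (FEEL) when the majority vote (MV) is read by an energy detector in a fading channel. The mean detector output is linear in the votes, so only one vote needs to be analyzed. That vote is controlled by the midpoint inequality for a convex function. The density of the energy difference, the binomial sum, and Gauss's inequality are thus removed from the argument, and the constant in the gradient-noise term improves from $2\sqrt2/3$ to $1/2$. Separately, we show that the bound persists when the exponential energies of the original analysis are replaced with energies collected over correlated Gaussian bins.

## I. Introduction

In FEEL, edge devices (EDs) train a common model by repeatedly sending updates to an edge server (ES). Şahin, Everette, and Hoque [1] showed how to aggregate these updates over the air without channel state information. Each ED signals the signs of its gradient by pulse-position modulation (PPM) over DFT-spread OFDM, and the ES compares the energies at two pulse positions. Their main result [1, Theorem 1] is that the average gradient norm over $N$ rounds decays as $1/\sqrt N$ for a non-convex loss, although the detector does not always return the true MV.

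The proofs known to us go through the error probability of the detector. In [1], the density of the energy difference is integrated, and the result is averaged over a binomial number of correct votes. The error probability of one vote is then bounded with an estimate of Bernstein *et al.* [2], which rests on Gauss's two-case inequality for unimodal distributions. In [3], the binomial calculation is extended to EDs that may abstain. The bound of [1] reappears with the same constant for chirps [4] and for optical links [5], where the binomial count and the two-case estimate are again used. A recent single-worker analysis [6] also relies on Gauss's inequality.

In this note, we prove the theorem from first principles, with a smaller constant. We keep the descent-and-telescoping argument of [2] and replace the rest with one identity and one chain of inequalities. The identity is the conditional-mean form of the error formula in [1] and [3, Corollary 2]. The chain is a form of the known fact that Markov's inequality gains a factor of two for a monotone density; see Huber [7, Lemmas 5 and 6]. Our contribution is the observation that these two elementary facts suffice. Both are derived below, and no outside result on sign errors or unimodal tails is invoked.

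*Notation:* $\mathbb E[\cdot]$ and $\mathbb P[\cdot]$ denote expectation and probability, and $(x)_+=\max(x,0)$. As in [1], $\operatorname{sign}(0)$ is $\pm1$ at random. $\mathbf I_d$ is the $d\times d$ identity matrix.

## II. System Model

### A. Distributed Training by Majority Vote

There are $K$ EDs, a loss function $F:\mathbb R^q\to\mathbb R$, and a fixed initial point $\mathbf w^{(0)}$. In round $n$, the $k$th ED uses a fresh batch of size $n_{\rm b}$ to form an estimate $\tilde{\mathbf g}^{(n)}_k$ of $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$. Its vote on coordinate $i$ is $\bar g^{(n)}_{k,i}=\operatorname{sign}(\tilde g^{(n)}_{k,i})$. The ES returns a vector $\mathbf v^{(n)}\in\{\pm1\}^q$, and the model is updated with learning rate $\eta$:

$$\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\,\mathbf v^{(n)}.$$

When discussing a single round, we condition on the earlier rounds and omit the superscript $(n)$.

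### B. Signal Model

Coordinate $i$ is assigned two windows of $M_{\rm pulse}+M_{\rm gap}$ bins, one for each sign. An ED sends a pulse of energy $M_{\rm pulse}E_{\rm s}$ in the window that matches its vote. The ES measures the window energies $e_i^+$ and $e_i^-$ and outputs

$$v_i=\operatorname{sign}(e_i^+-e_i^-).$$

Let $K_i^\pm$ be the number of votes for $\pm1$, and let $\sigma_{\rm n}^2>0$ be the noise variance per bin. We use the fading model under which the theorem is established in [1]: given the votes, $e_i^+$ and $e_i^-$ are independent exponential variables with means

$$\mu_i^\pm=M_{\rm pulse}E_{\rm s}\Big(K_i^\pm+\frac1\xi\Big),\qquad \xi\triangleq\frac{M_{\rm pulse}E_{\rm s}}{(M_{\rm pulse}+M_{\rm gap})\sigma_{\rm n}^2}.\tag{1}$$

This model neglects leakage between windows. The independence is implicit in the density used in [1] and explicit in [5, Assumption 6]. The exponential law is an idealization, which we revisit in Section III-C.

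### C. Performance Metric

The convergence rate is measured by

$$R_N\triangleq\mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\Big].$$

## III. Convergence of Majority Vote in Fading Channel

### A. Why Is One Vote Enough?

The hypotheses are those of [1].

**Assumption 1** (Bounded loss function). $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

**Assumption 2** (Smoothness). There is a non-negative vector $\mathbf L$ such that, for all $\mathbf w$ and $\mathbf w'$,

$$\big|F(\mathbf w')-F(\mathbf w)-\nabla F(\mathbf w)^{\rm T}(\mathbf w'-\mathbf w)\big|\le\frac12\sum_{i=1}^qL_i(w_i'-w_i)^2.$$

**Assumption 3** (Variance bound). The estimates $\tilde{\mathbf g}_k$ are independent, $\mathbb E[\tilde g_{k,i}]=g_i$, and $\mathbb E[(\tilde g_{k,i}-g_i)^2]\le\sigma_i^2/n_{\rm b}$ for a non-negative vector $\boldsymbol\sigma$.

**Assumption 4** (Unimodal, symmetric noise). Each $\tilde g_{k,i}$ is unimodal and symmetric about $g_i$.

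Unimodality has its usual meaning: the distribution function is convex to the left of a mode and concave to the right of it. By symmetry, the mode can be taken to be $g_i$.

**Theorem 1.** *Let $\gamma>0$, $n_{\rm b}=N/\gamma$, and $\eta=1/\sqrt{\|\mathbf L\|_1n_{\rm b}}$. Under Assumptions 1–4,*

$$R_N\le\frac1{\sqrt N}\left(a\sqrt{\|\mathbf L\|_1}\Big(F(\mathbf w^{(0)})-F^*+\frac\gamma2\Big)+\frac{\sqrt\gamma}{2}\|\boldsymbol\sigma\|_1\right),\tag{2}$$

*where $a=\kappa/\sqrt\gamma$ and $\kappa\triangleq1+\frac2{\xi K}$. In particular, [1, Theorem 1] holds, since it is (2) with $\sqrt\gamma/2$ replaced by the larger coefficient $2\sqrt{2\gamma}/3$.*

*Proof.* **The detector.** Given the votes, $\mathbb P[e_i^+>e_i^-]=\mathbb E[\exp(-e_i^-/\mu_i^+)]=\mu_i^+/(\mu_i^++\mu_i^-)$. Hence, by (1),

$$\mathbb E[v_i\mid\text{votes}]=\frac{\mu_i^+-\mu_i^-}{\mu_i^++\mu_i^-}=\frac1{\kappa K}\sum_{k=1}^K\bar g_{k,i}.\tag{3}$$

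**One vote.** Write $X=\tilde g_{k,i}$ and $g=g_i$, and suppose that $g>0$. The distribution function $G$ of $X$ is convex on $(-\infty,g)$. It is therefore continuous at $0$, and $2G(0)\le G(x)+G(-x)$ for $0<x<g$. Integrating over this range gives

$$|g|-g\,\mathbb E[\bar g_{k,i}]=2g\,G(0)\le\int_{-\infty}^{g}G(x)\,dx=\mathbb E[(g-X)_+]=\frac12\mathbb E|X-g|\le\frac{\sigma_i}{2\sqrt{n_{\rm b}}}.\tag{4}$$

The last two steps use $\mathbb E[X]=g$ and the variance bound. The inequality between the two ends of (4) also holds for $g<0$, by negating $X$, and it is trivial for $g=0$. Averaging it over $k$, summing over $i$, and using (3), we obtain

$$\|\mathbf g\|_1\le\kappa\,\mathbb E[\mathbf g^{\rm T}\mathbf v]+\frac{\|\boldsymbol\sigma\|_1}{2\sqrt{n_{\rm b}}}.\tag{5}$$

**The rounds.** Since $v_i^2=1$, Assumption 2 gives

$$(\mathbf g^{(n)})^{\rm T}\mathbf v^{(n)}\le\frac{F(\mathbf w^{(n)})-F(\mathbf w^{(n+1)})}{\eta}+\frac\eta2\|\mathbf L\|_1.$$

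Insert this into (5), take total expectations, and average over $n$. The expectations are finite because each iterate takes finitely many values. The losses telescope, and Assumption 1 yields

$$R_N\le\kappa\left(\frac{F(\mathbf w^{(0)})-F^*}{\eta N}+\frac\eta2\|\mathbf L\|_1\right)+\frac{\|\boldsymbol\sigma\|_1}{2\sqrt{n_{\rm b}}}.$$

For $n_{\rm b}=N/\gamma$ and $\eta=\sqrt{\gamma/(\|\mathbf L\|_1N)}$, this is (2). ∎

### B. Trade-offs and Comparisons

The main saving is in (4). The corresponding step of [1] is imported from [2]. Written out in full, it needs Gauss's inequality, a conversion of that inequality into a two-case bound on the sign error, and a comparison of each case with $\sqrt2\sigma_i/(3|g_i|\sqrt{n_{\rm b}})$. The theorem, however, uses only a tail bound of order $1/|g_i|$. Such a bound follows from the first absolute moment and the definition of unimodality, with no split into high and low signal-to-noise regimes.

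The second saving comes from (3). Because it is linear, neither the law of $e_i^+-e_i^-$ nor the law of the vote count is needed. The binomial law in [1] requires independent votes with a common success probability. The proof above uses neither property, so it also covers EDs whose gradient noises are dependent and differently distributed.

Finally, the proof shows what Assumption 4 contributes. Symmetry serves only to place the mode at the mean. If the assumption is dropped altogether, Markov's inequality still bounds the left side of (4) by $2gG(0)\le2\mathbb E[(g-X)_+]$. Thus (2) holds under Assumptions 1–3 alone, with $\sqrt\gamma$ in place of $\sqrt\gamma/2$.

### C. What If the Energies Are Not Exponential?

This subsection is an extension and plays no part in the proof above.

A window has $d=M_{\rm pulse}+M_{\rm gap}$ bins, so its energy is not exactly exponential when $d>1$. For example, a window containing only noise has a gamma-distributed energy. For independent, identically distributed Rayleigh multipath channels without leakage, the two windows are, given the votes, independent vectors with laws

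$$\mathcal{CN}\big(\mathbf 0,\;K_i^\pm\mathbf C+\sigma_{\rm n}^2\mathbf I_d\big),\qquad\operatorname{tr}\mathbf C=M_{\rm pulse}E_{\rm s},\tag{6}$$

where $\mathbf C$ is the covariance of one received pulse. The mean energies are still given by (1). It is argued informally in [5, Remark 2] that the exponential model is conservative for gamma-distributed energies. We prove this for (6), using the normal-mixture representation of the asymmetric Laplace law [8] and a memoryless race between sums of exponentials, as in gladiator games [9].

**Proposition 1.** *Theorem 1 also holds when $e_i^\pm$ are the squared norms of the vectors in (6).*

*Proof.* Fix votes with $K_i^+\ge K_i^-$. After diagonalizing $\mathbf C$, we can write $e_i^+=A_d$ and $e_i^-=B_d$. Here $A_0=B_0=0$, and the increments $A_j-A_{j-1}$ and $B_j-B_{j-1}$ are independent exponentials with means $\alpha_j\ge\beta_j>0$. Define

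$$p_j=\mathbb P[A_{j-1}<B_d<A_j],\qquad r_j=\mathbb P[B_{j-1}<A_d<B_j].$$

Then $\sum_jp_j=p\triangleq\mathbb P[e_i^+>e_i^-]$ and $\sum_jr_j=1-p$.

We first show that $p_j\ge r_j$. The density of $A_j$ at $t$ is $\mathbb P[A_{j-1}<t<A_j]/\alpha_j$, and similarly for $B_j$. With $u_j$ the continuous density of $A_j-B_j$, it follows that

$$p_j=\alpha_j\,\mathbb E[u_j(B_d-B_j)],\qquad r_j=\beta_j\,\mathbb E[u_j(-(A_d-A_j))].$$

A difference of independent exponentials with means $\alpha$ and $\beta$ has the law of $(\alpha-\beta)W+\sqrt{2\alpha\beta W}\,Z$, where $W$ is a unit exponential and $Z$ is an independent standard normal. Indeed, both have moment-generating function $1/((1-\alpha t)(1+\beta t))$ near $t=0$. Hence $A_j-B_j$ is a mixture of normal laws with non-negative means, so $u_j(x)\ge u_j(-y)$ for $0\le x\le y$. Using common unit exponentials, we can couple the two remainders so that $0\le B_d-B_j\le A_d-A_j$. This gives $p_j\ge r_j$.

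By memorylessness, the mean of $A_d-B_d$ given the event defining $p_j$ is $\mu_i^+-\mathbb E[A_{j-1}]$. Likewise, the mean of $B_d-A_d$ given the event defining $r_j$ is $\mu_i^--\mathbb E[B_{j-1}]$. Since $p_j\mathbb E[A_{j-1}]\ge r_j\mathbb E[B_{j-1}]$,

$$\mu_i^+-\mu_i^-=\sum_{j=1}^d\Big(p_j\big(\mu_i^+-\mathbb E[A_{j-1}]\big)-r_j\big(\mu_i^--\mathbb E[B_{j-1}]\big)\Big)\le p\,\mu_i^+-(1-p)\,\mu_i^-.$$

Thus $p\ge\mu_i^+/(\mu_i^++\mu_i^-)$. With $V=\sum_k\bar g_{k,i}$, the identity (3) is therefore replaced by

$$\mathbb E[v_i\mid\text{votes}]=\frac V{\kappa K}+h(V),$$

where $h(s)\ge0$ for $s\ge0$, and $h$ is odd by the symmetry between the windows.

It remains to show that $g_i\mathbb E[h(V)]\ge0$, for which we may assume $g_i>0$. By Assumptions 3 and 4, the votes are independent with means $\theta_k\in[0,1]$. Generate vote $k$ by forcing it to $+1$ with probability $\theta_k$ and tossing a fair coin otherwise. Given that $c$ votes are forced, $V-c$ is a sum of independent fair signs. For $s>0$, the numbers $|s-c|\le s+c$ have the same parity, so $\mathbb P[V=s]\ge\mathbb P[V=-s]$. Hence $\mathbb E[h(V)]\ge0$. Inequality (5) therefore remains valid, and (2) follows as before. ∎

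## IV. Concluding Remarks

The convergence theorem of [1] follows from the linearity of the mean detector output, the convexity of a unimodal distribution function below its mode, and a telescoping sum. This argument needs no additional hypothesis and reduces the gradient-noise constant from $2\sqrt2/3$ to $1/2$. The same bound holds for energies collected over correlated Gaussian bins. As in [1], leakage between PPM windows is outside the analysis.
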